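\documentclass[11pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage{mathtools,amssymb,amsthm,dsfont}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
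\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{A Normal-Limit Principle for\\Sum--Maximum Asymptotic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-exceedance dependence principle derives the asymptotic independence of a sum and a
maximum from estimates on exceedances of every order. We show that no such estimate is needed when
each term of the two statistics involves a bounded number of independent inputs. For i.i.d.\ inputs
and the maximum of a kernel over all tuples, \emph{asymptotic normality of the sum alone} implies
asymptotic independence. The kernels may depend on the sample size, no moments are assumed, and the
maximum need not have a limit law. For general independent inputs we give a necessary and sufficient
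condition: an extreme event is asymptotically independent of every asymptotically normal sum exactly
when it is asymptotically independent of every bounded number of adaptively chosen inputs. We also
strengthen the finite-exceedance principle in its original generality and give a leave-one-out proxy
criterion for arbitrary statistics. Applications remove the growth restrictions on the dimension from
sum--max independence results for sample covariances and rank correlations, and answer a question of
Heiny and Kleemann on heavy-tailed data.
\end{abstract}

\section{Introduction}

For a single sequence of observations, a normal limit for the sum is essentially enough to separate
the sum from the maximum. Results of this kind go back to \citet*{ChowTeugels1979} for independent
variables. They were extended to strongly mixing stationary sequences by
\citet*{AndersonTurkman1991} and \citet*{Hsing1995}.

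In high-dimensional testing the terms are often indexed by pairs of data columns and do not form a
mixing sequence. Independence of sum-type and max-type statistics has then been proved model by
model; see \citet*{LiXue2015}, \citet*{HeEtAl2021}, \citet*{HeinyKleemann2023},
\citet*{FengEtAl2024} and \citet*{ZhaoWangFeng2026}. \citet*{Shi2026} extracted a general principle
from these proofs. Let $T_n$ be a statistic and $\cE_{n,1},\dots,\cE_{n,d_n}$ exceedance events. Put
$\cE_{n,I}=\bigcap_{i\in I}\cE_{n,i}$ and
\[
H_{n,k}=\sum_{|I|=k}\Pp(\cE_{n,I}),\qquad
D_{n,k}=\sup_{x}\sum_{|I|=k}\bigl|\Pp(T_n\le x,\cE_{n,I})-\Pp(T_n\le x)\Pp(\cE_{n,I})\bigr|.
\]
The finite-exceedance dependence principle \citep[Theorem~2.2]{Shi2026} says that $T_n$ is
asymptotically independent of $\cU_n=\bigcup_i\cE_{n,i}$ provided that
\begin{equation}\label{eq:shi}
D_{n,k}\to0\ \text{ for every }k,
\qquad\text{and}\qquad
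\lim_{r\to\infty}\limsup_{n\to\infty}H_{n,2r}=0.
\end{equation}
Checking \eqref{eq:shi} takes tail estimates for the terms and control of the sum conditionally on
rare events.

The main purpose of this paper is to remove both hypotheses in \eqref{eq:shi} for statistics built
from independent inputs. In its simplest form, our result reads as follows. Let $X_1,\dots,X_{p_n}$
be i.i.d.\ elements of any measurable space, with $p_n\to\infty$ and a law that may depend on $n$.
Fix $s$ and $m$, take arbitrary measurable kernels, and set
\[
T_n=\sum_{|I|\le s}f_{n,I}\bigl((X_j)_{j\in I}\bigr),\qquad
M_n=\max_{j_1,\dots,j_m\ \mathrm{distinct}}g_n(X_{j_1},\dots,X_{j_m}).
\]
Then
\begin{equation}\label{eq:intro}
T_n\Rightarrow N(0,1)
\quad\text{implies}\quad
\sup_{x,u}\bigl|\Pp(T_n\le x,M_n\le u)-\Pp(T_n\le x)\Pp(M_n\le u)\bigr|\to0 .
\end{equation}
The full statement, Theorem~\ref{thm:main}, requires no symmetry. It identifies exactly which extreme
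events are asymptotically independent of all such sums. It also covers finitely many largest terms
together with their locations, vector-valued sums, and all limits with tails lighter than Poisson.
The conclusion fails if $s$ or $m$ is allowed to grow, however slowly, and it fails for every
non-normal infinitely divisible limit.

The proof has four ingredients.
\begin{enumerate}[label=(\roman*),itemsep=-.1em,topsep=.5em]
\item The largest term involves only $m$ inputs, so every event concerning it has bounded total
influence.
\item Such an event is nearly uncorrelated with any statistic that no single input moves by much.
\item If inputs of small influence can move the sum by a fixed amount, then $k$ such moves occur
together with probability $k^{-O(k)}$. This produces a tail too heavy for a normal limit.
\item Adaptive conditioning removes the influential inputs, and truncation on finitely many blocks
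removes the moment assumptions.
\end{enumerate}

Apart from \citet*{Hsing1995}, the closest predecessor of \eqref{eq:intro} that we know is
\citet*[Theorem~2.5]{BourguinPeccati2014}. They prove that a Poissonized $U$-statistic with a normal
limit is asymptotically independent of one with a Poisson limit, under conditions on the two kernels
that ensure these limits. In \eqref{eq:intro} there is no condition on $g_n$, and the only condition
on the $f_{n,I}$ is the convergence in law itself.

Section~\ref{sec:finite} stays in the abstract setting of \citet*{Shi2026}. It weakens the second
condition in \eqref{eq:shi} and shows that the first is then equivalent to independence from the
whole exceedance set. Section~\ref{sec:proxy} treats (i) and (ii), which already give a proxy
criterion with no conditional error term. Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:examples} contains counterexamples and applications.

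\section{Finite exceedances beyond the Bonferroni reduction}\label{sec:finite}

For a statistic $T$, an event $A$ and a random element $\Xi$, write
\[
\Delta(T,A)=\sup_x\bigl|\Pp(T\le x,A)-\Pp(T\le x)\Pp(A)\bigr|,\qquad
\Delta(T,\Xi)=\sup_{A\in\sigma(\Xi)}\Delta(T,A).
\]
For vectors, $T\le x$ is read coordinatewise. In this section $T_n$ and the events $\cE_{n,i}$ are
arbitrary. Let $\cI_n=\{i:\cE_{n,i}\text{ occurs}\}$ and $N_n=|\cI_n|$, so that
$H_{n,k}=\Ee\binom{N_n}{k}$. We set $H_{n,0}=1$ and $D_{n,0}=0$.

\begin{theorem}[Exact form of the finite-exceedance principle]\label{thm:finite}
Suppose that, for some $C<\infty$,
\begin{equation}\label{eq:moment}
\limsup_{n\to\infty}H_{n,k}\le C^k\,k!\qquad\text{for every }k\ge1.
\end{equation}
Then $D_{n,k}\to0$ for every $k$ if and only if $\Delta(T_n,\cI_n)\to0$.
\end{theorem}

\begin{proof}
For given $x$, put $a_J=\Pp(T_n\le x,\cI_n=J)-\Pp(T_n\le x)\Pp(\cI_n=J)$. Then
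$|a_J|\le\Pp(\cI_n=J)$ and $\sum_Ja_J=0$. Moreover,
\[
\Delta(T_n,\cI_n)=\frac12\sup_x\sum_J|a_J|,\qquad
D_{n,k}=\sup_x\sum_{|I|=k}\Bigl|\sum_{J\supseteq I}a_J\Bigr|.
\]
For every integer $R>k$ it follows that
\begin{equation}\label{eq:easy}
D_{n,k}\le\sup_x\sum_J\binom{|J|}{k}|a_J|
\le2\binom Rk\Delta(T_n,\cI_n)+\frac{k+1}{R-k}\,H_{n,k+1}.
\end{equation}
This proves the ``if'' part.

For the converse, note that $\sum_{|J|>R}|a_J|\le H_{n,1}/R$. It therefore suffices to show
$\sum_{|J|=j}|a_J|\to0$ for fixed $j\ge0$ and an arbitrary sequence $x=x_n$. Define
\[
\nu_n(l)=\sum_{|J|=j}\sgn(a_J)\sum_{J'\supseteq J,\ |J'|=j+l}a_{J'},\qquad l\ge0.
\]
The quantity of interest is $\nu_n(0)$. Counting the sets $I$ of size $j+k$ between $J$ and $J'$
gives, for $k\ge0$,
\begin{equation}\label{eq:nu}
\Bigl|\sum_l\binom lk\nu_n(l)\Bigr|\le\binom{j+k}{j}D_{n,j+k},\qquad
\sum_l\binom lk|\nu_n(l)|\le\binom{j+k}{j}H_{n,j+k}.
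\end{equation}
Every subsequence has a further subsequence along which $\nu_n$ converges pointwise, say to $\nu$.
The second bound in \eqref{eq:nu}, used with $k+1$, lets us pass to the limit in the first. Thus all
moments of $\nu$ vanish. By Fatou's lemma and \eqref{eq:moment},
$\sum_l\binom lk|\nu(l)|\le C_1^{k+1}k!$. Since $l^k\le(2k)^k+2^kk!\binom lk$, we get
$\sum_ll^k|\nu(l)|\le C_2^{k+1}(2k)!$. Here $C_1$ and $C_2$ do not depend on $k$.

Hence $\sum_l|\nu(l)|\cosh(t\sqrt l)<\infty$ for some $t>0$, and
$\psi(z)=\sum_l\nu(l)\cos(z\sqrt l)$ is analytic in the strip $|\operatorname{Im}z|<t$. Its Taylor
coefficients at $0$ vanish, so $\psi\equiv0$. Finally,
$\nu(0)=\lim_{R\to\infty}R^{-1}\int_0^R\psi(z)\,dz=0$.
\end{proof}

\begin{remark}[What is gained]
The second condition in \eqref{eq:shi} implies $\limsup_nH_{n,k}\le C^k$, because
$\binom Nk\le4^{2r}+\binom N{2r}$ for $k\le2r$. So \eqref{eq:moment} is weaker. It admits, for
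example, geometric counts of any mean, which \eqref{eq:shi} excludes once the mean reaches $1$. The
conclusion covers the number and the locations of the exceedances. For terms $V_i$ and finitely many
sets $B_a$, applying it to the events $\{V_i\in B_a\}$ gives independence from the counts in those
sets. This is the point-process version of the principle suggested in \citet[Section~6]{Shi2026}.
\end{remark}

\section{A leave-one-out proxy criterion}\label{sec:proxy}

From now on $X=(X_1,\dots,X_p)$ has independent coordinates, called \emph{inputs}, with values in
arbitrary measurable spaces. All statistics are measurable functions of $X$. The number $p=p_n$, the
laws and the functions may depend on $n$. We write $X_I=(X_j)_{j\in I}$, let $X'$ be an independent
copy of $X$, and obtain $X^{(j)}$ from $X$ by replacing $X_j$ with $X_j'$. For a $[0,1]$-valued
function $G$, define the \emph{influences}
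\[
\iota_j(G)=\Ee|G(X)-G(X^{(j)})|,\qquad
\iota(G)=\sum_j\iota_j(G),\qquad
\iota_*(G)=\max_j\iota_j(G).
\]
The influences of an event $A$ are those of $G=\Pp(A\mid X)$.

\begin{definition}[Extreme record and witness set]
Let $V_1,\dots,V_{d_n}$ be real terms, where $V_i$ is a function of $X_{S_i}$ for a deterministic set
$S_i$ with $|S_i|\le m$. Put $M_n=\max_iV_i$. Break ties by a fixed or random ordering of the terms
that is independent of $X$, and let $i_1,\dots,i_\ell$ index the $\ell$ largest terms (all terms, if
there are fewer). The \emph{extreme record} and its \emph{witness set} are
\[
\Xi_{n,\ell}=\bigl((i_1,X_{S_{i_1}}),\dots,(i_\ell,X_{S_{i_\ell}})\bigr),\qquad
W_{n,\ell}=S_{i_1}\cup\dots\cup S_{i_\ell}.
\]
\end{definition}

The integers $m$ and $\ell$ are fixed. The record determines the $\ell$ largest values, and so
determines $\{M_n>u\}$ for every $u$. The next lemma adapts the standard bound on the total influence
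of a disjunction of short clauses; see \citet*{Boppana1997}.

\begin{lemma}[Extreme events have bounded influence]\label{lem:witness}
Let $A\in\sigma(\Xi_{n,\ell})$ and $G=\Pp(A\mid X)$. For each $j$ there is a $[0,1]$-valued function
$G_j^\circ$, not depending on $X_j$, with $|G-G_j^\circ|\le\Pp(j\in W_{n,\ell}\mid X)$. Consequently,
\[
\iota_j(A)\le2\Pp(j\in W_{n,\ell}),\qquad\iota(A)\le2m\ell.
\]
\end{lemma}

\begin{proof}
Write $A=\{\Xi_{n,\ell}\in B\}$, and let $\Xi_j^\circ$ be the record computed from the terms with
$j\notin S_i$ only. It does not depend on $X_j$, and it equals $\Xi_{n,\ell}$ when
$j\notin W_{n,\ell}$. Take $G_j^\circ=\Pp(\Xi_j^\circ\in B\mid X)$. Then
$\iota_j(G)\le2\Ee|G-G_j^\circ|$, and $|W_{n,\ell}|\le m\ell$.
\end{proof}

Let $\sE_j$ denote integration over $X_j$ alone, and let $\cF_j=\sigma(X_1,\dots,X_j)$. For
$F\in L^2$ put $\partial_jF=\Ee(F\mid\cF_j)-\Ee(F\mid\cF_{j-1})$. Since $F-\Ee F=\sum_j\partial_jF$
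and $\sE_j\partial_jF=0$, we have the familiar martingale identity
\begin{equation}\label{eq:cov}
\Cov(F,G)=\sum_j\Ee\bigl[\partial_jF\,(G-G_j^\circ)\bigr]
\end{equation}
for bounded $G$ and any bounded functions $G_j^\circ$ not depending on $X_j$.

\begin{theorem}[Leave-one-out proxy criterion]\label{thm:proxy}
Let $F,F_1^\circ,\dots,F_p^\circ\in L^2$, where $F_j^\circ$ does not depend on $X_j$. For every
$A\in\sigma(\Xi_{n,\ell})$,
\begin{equation}\label{eq:loo}
|\Cov(F,\one_A)|\le\Ee\sum_{j\in W_{n,\ell}}|\partial_jF|
\le4m\ell\,\Bigl\|\max_j|F-F_j^\circ|\Bigr\|_2 .
\end{equation}
Consequently, let $T_n$ be any real statistic, let $T_{n,j}^\circ$ be proxies not depending on $X_j$,
and put $R_n=\max_j|T_n-T_{n,j}^\circ|$. For every $\eta>0$,
\begin{equation}\label{eq:loo2}
\Delta(T_n,\Xi_{n,\ell})\le4m\ell\,\bigl\|\min(R_n/\eta,1)\bigr\|_2+\sup_x\Pp(x<T_n\le x+\eta).
\end{equation}
In particular, $\Delta(T_n,\Xi_{n,\ell})\to0$ if $R_n\to0$ in probability and $T_n$ has a continuous
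limit law.
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:loo} follows from \eqref{eq:cov} and Lemma~\ref{lem:witness}. Put
$R=\max_j|F-F_j^\circ|$. Since $\partial_jF=\partial_j(F-F_j^\circ)$, we have
$|\partial_jF|\le2\max_{0\le i\le p}\Ee(R\mid\cF_i)$. Doob's $L^2$ inequality gives the second
inequality.

For \eqref{eq:loo2}, take $F=f(T_n)$ and $F_j^\circ=f(T_{n,j}^\circ)$, where $f$ equals $1$ on
$(-\infty,x]$, equals $0$ on $[x+\eta,\infty)$, and is linear in between. Replacing $f(T_n)$ by
$\one\{T_n\le x\}$ changes the covariance by at most $\Pp(x<T_n\le x+\eta)$. For the last assertion,
let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}[No conditional proxy error, and the correct rate]
The criterion of \citet[Theorem~3.1]{Shi2026} uses a proxy for each finite set of exceedances and
controls its error conditionally on those exceedances. For independent inputs, \eqref{eq:loo2} shows
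that one unconditional statement suffices.

The order of \eqref{eq:loo} cannot be improved. Let the inputs be i.i.d.\ $N(0,1)$, let
$F=p^{-1/2}\sum_jX_j$ and $V_j=X_j$, and choose $u$ with $1-\Phi(u)=1/p$. Then
\[
\Cov(F,\one\{M_n>u\})=\sqrt p\,\phi(u)\Phi(u)^{p-1}\sim e^{-1}\sqrt{2\log p/p},
\]
while the right side of \eqref{eq:loo}, with $F_j^\circ=F-X_j/\sqrt p$, is asymptotic to
$4\sqrt{2\log p/p}$.
\end{remark}

\section{The normal-limit principle}\label{sec:main}

A statistic has \emph{order at most $s$} if it is a finite sum of measurable functions, each
depending on at most $s$ inputs. No integrability is required. A random vector $T$ has \emph{light
tails} if
\begin{equation}\label{eq:light}
\frac{\log\Pp(|T|>x)}{x\log x}\longrightarrow-\infty\qquad(x\to\infty).
\end{equation}
Normal vectors have light tails and Poisson variables do not. The same scale separates the normal law
from the other infinitely divisible laws \citep*{Horn1972}.

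A \emph{query rule} inspects distinct inputs one at a time. Its decision to stop, and its choice of
the next input, are measurable functions of the indices and values seen so far. We write $J$ for the
set of queried indices and $\cH$ for the $\sigma$-field generated by the full transcript.

\begin{definition}[Finite-query dependence]
For an event $A$ and $K\ge1$, let
\[
\gamma_K(A)=\sup\Ee\bigl|\Pp(A\mid\cH)-\Pp(A)\bigr|,
\]
where the supremum is over all rules making at most $K$ queries.
\end{definition}

\begin{theorem}[Normal-limit principle]\label{thm:main}
Let $A_n$ be events with $\iota(A_n)=O(1)$. This includes all $A_n\in\sigma(\Xi_{n,\ell})$, and in
particular $A_n=\{M_n>u_n\}$ for arbitrary $u_n$. Consider the condition
\begin{equation}\label{eq:query}
\gamma_K(A_n)\longrightarrow0\qquad\text{for every fixed }K.
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0em,topsep=.4em]
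\item Assume \eqref{eq:query} and fix $s\ge1$. If $T_n$ has order at most $s$ and
$T_n\Rightarrow N(0,1)$, then
\[
\Delta(T_n,A_n)\longrightarrow0.
\]
More generally, let $T_n$ be vectors of fixed dimension whose coordinates have order at most $s$, and
let $T_n\Rightarrow T$, where $T$ has light tails. Then $\Cov(f(T_n),\one_{A_n})\to0$ for every
bounded continuous $f$. If the coordinates of $T$ have no atoms, then $\Delta(T_n,A_n)\to0$.
\item If \eqref{eq:query} fails, then there are statistics $T_n$ of bounded order in $X$ and one
further independent uniform input, such that $T_n\sim N(0,1)$ exactly and
$\Delta(T_n,A_n)\not\to0$.
\item For every event $A$ we have $\gamma_K(A)\le K\iota_*(A)$. Thus \eqref{eq:query} holds if
$\iota_*(A_n)\to0$.
\end{enumerate}
\end{theorem}

An extra input independent of $(X,A_n)$ changes neither $\iota(A_n)$ nor $\gamma_K(A_n)$, as one sees
by conditioning on it. Hence (a) and (b) together show that \eqref{eq:query} is necessary and
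sufficient. We record the consequences for maxima before giving the proof.

\begin{corollary}[Sum--maximum independence]\label{cor:main}
Let $T_n$ be as in Theorem~\ref{thm:main}\textup{(a)}, with a limit whose coordinates have no atoms.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0em,topsep=.4em]
\item If $\max_j\Pp(j\in W_{n,\ell})\to0$, then $\Delta(T_n,\Xi_{n,\ell})\to0$.
\item Let the inputs be i.i.d.\ with $p_n\to\infty$. Let the terms be the values of a kernel $g_n$ on
all $m$-tuples of distinct inputs, or on all $m$-subsets if $g_n$ is symmetric, and break ties
uniformly at random. Then $\Delta(T_n,\Xi_{n,\ell})\to0$ for every $\ell$. In particular,
\eqref{eq:intro} holds.
\item Let $\cE_{n,i}=\{V_i>u_n\}$. If $H_{n,1}=O(1)$ and
$\max_j\sum_{i:\,j\in S_i}\Pp(\cE_{n,i})\to0$, then $\Delta(T_n,\cI_n)\to0$. Moreover,
$D_{n,k}\to0$ for every $k$ with $H_{n,k+1}=O(1)$.
\end{enumerate}
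\end{corollary}

\begin{proof}
For (i), apply parts (a) and (c) and Lemma~\ref{lem:witness} to events $A_n$ that nearly attain the
supremum defining $\Delta(T_n,\Xi_{n,\ell})$. In (ii), exchangeability gives
$\Pp(j\in W_{n,\ell})\le m\ell/p_n$. In (iii), every $A\in\sigma(\cI_n)$ satisfies
$\iota_j(A)\le2\sum_{i:\,j\in S_i}\Pp(\cE_{n,i})$, and so $\iota(A)\le2mH_{n,1}$. Argue as in (i) and
use \eqref{eq:easy}.
\end{proof}

\begin{remark}[Point processes]
The event that exactly $k_a$ terms exceed $y_a$, for $a=1,\dots,r$, lies in $\sigma(\Xi_{n,\ell})$
once $\ell>\max_ak_a$. So in case (ii), if the point process of normalized terms converges in law on
$(y_0,\infty]$ for some $y_0\ge-\infty$, it converges jointly with $T_n$ and the two limits are
independent. The limiting process need not be Poisson.
\end{remark}

\subsection{Light tails exclude large increments}

Put $\nabla_j=\mathrm{Id}-\sE_j$ and $\nabla_B=\prod_{j\in B}\nabla_j$. An integrable $h$ has the
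Hoeffding decomposition $h=\sum_Ih_I$, where $h_I=\Ee(\nabla_Ih\mid X_I)$, and
$\nabla_Bh=\sum_{I\supseteq B}h_I$. If $X^B$ denotes $X$ with $X_B$ replaced by $X'_B$, then
\begin{equation}\label{eq:alt}
\nabla_Ih=\Ee\Bigl[\sum_{B\subseteq I}(-1)^{|B|}h(X^B)\Bigm|X\Bigr].
\end{equation}
If $h$ has order at most $s$ and $|I|>s$, the alternating sum vanishes identically, whether or not
$h$ is integrable. Thus an integrable $h$ of order at most $s$ has $h_I=0$ for $|I|>s$. Below, $C_s$
denotes a constant depending only on $s$, which may change from line to line.

The first lemma is a Rosenthal-type inequality of a known kind; compare \citet*{GineLatalaZinn2000}
and \citet*{KeevashEtAl2024}. We prove the form that we need.

\begin{lemma}[Fourth moments]\label{lem:rosenthal}
Let $P\in L^4$ have order at most $s$, and put $v_B=\Ee\{(\nabla_BP)^2\mid X_B\}$. Then
\[
\sum_j\Ee(\nabla_jP)^4\le2s\,16^s\sum_{B\ne\emptyset}\Ee v_B^2 .
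\]
\end{lemma}

\begin{proof}
Let $a$ be a vector and $g$ a centered random vector in a real Hilbert space. Expand
$(|a|^2+\langle a,g\rangle+|g|^2/4)^2$ and use $2|a||g|^3\le|a|^2|g|^2+|g|^4$. This gives
\begin{equation}\label{eq:onedim}
\Ee|a+g/2|^4\le|a|^4+\tfrac74|a|^2\Ee|g|^2+\tfrac5{16}\Ee|g|^4
\le\bigl(\Ee|a+g|^2\bigr)^2+\Ee|g|^4 .
\end{equation}
Put $\sN_j=\sE_j+\nabla_j/2$. We claim that every $h\in L^4$ satisfies
\begin{equation}\label{eq:tensor}
\Ee(\sN_1\cdots\sN_ph)^4\le\sum_B\Ee\Bigl[\Ee\{(\nabla_Bh)^2\mid X_B\}^2\Bigr].
\end{equation}
This is trivial for $p=0$. For the inductive step, fix $X_p$ and apply the claim for $p-1$ inputs to
$\sN_ph$. The term indexed by $B\subseteq\{1,\dots,p-1\}$ is the mean of $|\sN_p\nabla_Bh|^4$, where
$|\cdot|$ is the $L^2$ norm in the inputs outside $B\cup\{p\}$. Now fix $X_B$ and apply
\eqref{eq:onedim} in the variable $X_p$. The two resulting terms are those indexed by $B$ and
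$B\cup\{p\}$ in \eqref{eq:tensor}.

Let $h$ have order at most $s$, and apply \eqref{eq:tensor} to $\sum_I2^{|I|}h_I$. The components
$h_I$ with $I\supseteq B$ are orthogonal conditionally on $X_B$. Hence
$\Ee h^4\le16^s\sum_B\Ee[\Ee\{(\nabla_Bh)^2\mid X_B\}^2]$. Take $h=\nabla_jP$. The term indexed by
$B$ is then at most $\Ee v_{B\cup\{j\}}^2$, by Jensen's inequality. So
$\Ee(\nabla_jP)^4\le2\cdot16^s\sum_{B\ni j}\Ee v_B^2$. Sum over $j$, noting that $v_B=0$ for $|B|>s$.
\end{proof}

The next lemma is a two-sample variant of the symmetrization of low-order functions, which goes back
to \citet*{Bourgain1980}. For signs $\eps\in\{-1,1\}^p$, write $\eps_B=\prod_{j\in B}\eps_j$.

\begin{lemma}[Changing signs]\label{lem:signs}
Let $q\ge1$, let $P\in L^q$ have order at most $s$, and put $g_B=(\nabla_BP)(X^B)$. There is a
constant $c_s$, depending only on $s$, such that $\|\sum_B\eps_Bg_B\|_q\le c_s\|P\|_q$ for all
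$\eps$.
\end{lemma}

\begin{proof}
On functions of $(X,X')$, let $\sS_j$ exchange $X_j$ and $X'_j$, and set
\[
\sK_j(z)=z\,\mathrm{Id}+\Bigl(\frac{1-z}2+z\eps_j\Bigr)\sS_j+\Bigl(\frac{1-z}2-z\eps_j\Bigr)\sE_j .
\]
These operators commute for distinct $j$. For $0\le z\le1/3$, each is a convex combination of
contractions of $L^q$. Also, $\sK_j(z)$ fixes every function that depends on neither $X_j$ nor
$X_j'$. Applying this to each Hoeffding component shows that $Q(z)=\prod_j\sK_j(z)P$ is an
$L^q$-valued polynomial of degree at most $s$. Its norm is at most $\|P\|_q$ on $[0,1/3]$. Lagrange
interpolation at $s+1$ fixed points of that interval gives $\|Q(1)\|_q\le c_s\|P\|_q$.

Finally, $\sK_j(1)=\mathrm{Id}+\eps_j(\sS_j-\sE_j)$, and $\sS_j-\sE_j=\sS_j\nabla_j$ on functions not
depending on $X_j'$. Hence $Q(1)=\sum_B\eps_Bg_B$.
\end{proof}

The following estimate is the central step. Bounding disjoint increments by the derivative of a
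univariate polynomial is an idea of \citet*{NisanSzegedy1994}. Fourth moments are also used to
control jumps of low-degree functions on biased cubes by \citet*{Long2026}, where they are bounded by
hypercontractivity. Here the inputs are arbitrary, and the bound comes from the tail of $P$ itself.

\begin{proposition}[Small increments from light tails]\label{prop:key}
Let $q\ge6$, $k=\lfloor q/\log q\rfloor$ and $\tau>0$. For a random variable $Y\in L^q$, put
\[
\Lambda_{q,\tau}(Y)=\|Y\|_6^3\Bigl\{\frac{\|Y\|_q}{k}+k^{s+1}\sqrt\tau+\frac{\|Y\|_6}{k^{1/3}}\Bigr\}.
\]
If $P\in L^q$ has order at most $s$ and $\max_j\Ee(\nabla_jP)^2\le\tau$, then
\[
\sum_j\Ee(\nabla_jP)^4\le C_s\,\Lambda_{q,\tau}(P).
\]
\end{proposition}

\begin{proof}
Let $\Ee_\eps$ average over uniform signs. Put $R(\eps)=\sum_B\eps_Bg_B$ and
$\Gamma_r=(\Ee_\eps|R|^r)^{1/r}$. By Lemma~\ref{lem:signs}, $\|\Gamma_r\|_r\le c_s\|P\|_r$ for
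$1\le r\le q$. Define
\[
w_B=\Ee(|g_B|\mid X'),\qquad w^*=\max_{B\ne\emptyset}w_B,\qquad
\eta=2sc_se^{s+2}\frac{\|P\|_q}{k}+(s2^{s+2}\tau)^{1/2}k^{s+1}.
\]
Note that $w_B$ depends only on $X'_B$ and vanishes for $|B|>s$. Let $\cA$ be the event that there
are $k$ pairwise disjoint nonempty sets $B$ with $w_B>\eta$. We estimate $\Pp(\cA)$ from both sides
to prove that
\begin{equation}\label{eq:pi}
\pi:=\Pp(w^*>\eta)<2/k.
\end{equation}

\emph{Upper bound.} Fix $(X,X')$ and disjoint nonempty sets $B_1,\dots,B_k$. For $|z|\le1$, the
product $\rho_z(\eps)=\prod_i\{1+z\sgn(g_{B_i})\eps_{B_i}\}$ takes values in $[0,2^k]$ and has
$\Ee_\eps\rho_z=1$. The function $\chi(z)=\Ee_\eps(R\rho_z)$ is a polynomial of degree at most $s$,
since $g_B=0$ for $|B|>s$, and $\chi'(0)=\sum_i|g_{B_i}|$. By Jensen's inequality,
\[
|\chi(z)|\le\{\Ee_\eps(|R|^q\rho_z)\}^{1/q}\le2^{k/q}\Gamma_q\le2\Gamma_q\qquad(|z|\le1).
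\]
Bernstein's inequality for polynomials, $|\chi'(0)|\le s\max_{[-1,1]}|\chi|$, now gives
$\sum_i|g_{B_i}|\le2s\Gamma_q$. Integrating over $X$ shows that $k\eta\le2s\,\Ee(\Gamma_q\mid X')$ on
$\cA$. By Markov's inequality,
\begin{equation}\label{eq:upper}
\Pp(\cA)\le\Bigl(\frac{2sc_s\|P\|_q}{k\eta}\Bigr)^q\le e^{-(s+2)q}.
\end{equation}

\emph{Lower bound.} Suppose that $\pi\ge2/k$. Order the nonempty sets $B$, and let $\mu(B)$ be the
probability that $B$ is the first set with $w_B>\eta$. Then $\sum_B\mu(B)=\pi$, and for every $j$,
\[
\sum_{B\ni j}\mu(B)\le\frac1{\eta^2}\sum_{B\ni j}\Ee(\nabla_BP)^2
=\frac1{\eta^2}\sum_{I\ni j}2^{|I|-1}\Ee P_I^2\le\frac{2^{s-1}\tau}{\eta^2}.
\]
Color the indices independently and uniformly with $k$ colors. Let $Q_c$ be the total $\mu$-mass of
the sets lying inside color class $c$. With respect to the coloring,
\[
\Ee Q_c\ge\pi k^{-s},\qquad
\Var Q_c\le\sum_{B\cap B'\ne\emptyset}\mu(B)\mu(B')\le\frac{\pi s2^{s-1}\tau}{\eta^2}.
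\]
By Chebyshev's inequality, the probability that some $Q_c$ is below $\pi k^{-s}/2$ is at most
\[
\frac{s2^{s+1}k^{2s+1}\tau}{\pi\eta^2}\le\frac{s2^sk^{2s+2}\tau}{\eta^2}\le\frac14 .
\]
So we can fix a coloring with $Q_c\ge k^{-s-1}$ for every $c$. The event that class $c$ contains a
nonempty set with $w_B>\eta$ has probability at least $Q_c$. These $k$ events depend on disjoint
parts of $X'$, and together they imply $\cA$. Since $k\log k\le q$,
\[
\Pp(\cA)\ge k^{-(s+1)k}\ge e^{-(s+1)q}.
\]
This contradicts \eqref{eq:upper} and proves \eqref{eq:pi}.

\emph{Conclusion.} We have $\sum_Bg_B^2=\Gamma_2^2\le\Gamma_6^2$. Hence $w^*\le\Ee(\Gamma_6\mid X')$
and $\|w^*\|_6\le c_s\|P\|_6$. H\"older's inequality and \eqref{eq:pi} give
\[
\|w^*\|_2\le\eta+c_s\|P\|_6\,(2/k)^{1/3}.
\]
The variable $v_B$ has the law of $\Ee(g_B^2\mid X')$, whose square is at most
$w_B\,\Ee(|g_B|^3\mid X')$ by the Cauchy--Schwarz inequality. Therefore
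\[
\sum_{B\ne\emptyset}\Ee v_B^2\le\Ee\Bigl[w^*\sum_B|g_B|^3\Bigr]\le\Ee[w^*\Gamma_6^3]
\le c_s^3\|P\|_6^3\,\|w^*\|_2 .
\]
Lemma~\ref{lem:rosenthal} completes the proof.
\end{proof}

\subsection{Removing influential inputs}

Given the transcript of a query rule, the unqueried inputs remain independent with their original
laws. Indeed, the event that a particular sequence of indices is queried depends only on the inputs
with those indices. We write $h_\cH$ for the function of the unqueried inputs obtained from $h$ by
freezing the queried ones. Its mean is $\Ee(h\mid\cH)$, and its order is at most that of $h$. Part
(a) below is a version of the decision-tree regularity lemmas of \citet*{DiakonikolasEtAl2014} and
\citet*{Jones2016}.

\begin{lemma}[Query rules]\label{lem:query}
\textup{(a)} Let $\varphi_1,\dots,\varphi_p\ge0$ be integrable functions of $X$, and let $\theta>0$.
There is a query rule such that $\Ee(\varphi_j\mid\cH)\le\theta$ for all $j\notin J$, and
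$\Ee|J|\le\theta^{-1}\sum_j\Ee\varphi_j$.

\textup{(b)} For every query rule and every $[0,1]$-valued $G$,
\[
\Ee\bigl|\Ee(G\mid\cH)-\Ee G\bigr|\le\iota_*(G)\,\Ee|J|.
\]
\end{lemma}

\begin{proof}
Let $\cH_t$ be generated by the first $t$ queries and their answers.

(a) At each stage, query the smallest unqueried $j$ with $\Ee(\varphi_j\mid\cH_t)>\theta$, and stop
if there is none. For fixed $j$, the events ``$j$ is query number $t+1$'' are disjoint in $t$ and
belong to $\cH_t$. Summing over them gives $\Ee\varphi_j\ge\theta\,\Pp(j\in J)$.

(b) Let $Z^t$ be $X$ with the inputs queried in the first $t$ steps replaced by the corresponding
coordinates of $X'$. Given $\cH_t$, the vector $Z^t$ has the original law of $X$, and the next index
$j$, if any, is fixed. The vector $Z^{t+1}$ arises from $Z^t$ by resampling coordinate $j$
independently. Hence $\Ee|G(Z^{t+1})-G(Z^t)|\le\iota_*(G)\Pp(|J|>t)$. Summing over $t$ gives
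$\Ee|G(Z^p)-G(X)|\le\iota_*(G)\Ee|J|$. It remains to note that $\Ee\{G(Z^p)\mid\cH\}=\Ee G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (c) follows from Lemma~\ref{lem:query}(b). We prove (a) in four steps and then prove (b). In the
first three steps all statistics are real, and $f$ is $1$-Lipschitz with $|f|\le1$.

\paragraph{Step 1: a bound under moment assumptions.}
Let $q\ge6$ and $\tau>0$. Let $P\in L^q$ have order at most $s$, and let $G$ be $[0,1]$-valued. We
claim that
\begin{equation}\label{eq:step1}
|\Cov(f(P),G)|\le\frac{s\|P\|_2^2}{\tau}\,\iota_*(G)+C_s\,\iota(G)^{3/4}\Lambda_{q,\tau}(P)^{1/4}.
\end{equation}

First use \eqref{eq:cov} with $G_j^\circ=\sE_jG$. Since
$\partial_jf(P)=\Ee\{f(P(X))-f(P(X^{(j)}))\mid\cF_j\}$, we have
$\|\partial_jf(P)\|_4\le2\|\nabla_jP\|_4$. Also $\Ee|\nabla_jG|^{4/3}\le\iota_j(G)$. H\"older's
inequality, used as in \citet*[Proposition~2.1]{BourguinPeccati2014}, yields
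\begin{equation}\label{eq:holder}
|\Cov(f(P),G)|\le2\Bigl\{\sum_j\Ee(\nabla_jP)^4\Bigr\}^{1/4}\iota(G)^{3/4}.
\end{equation}

Now take the rule of Lemma~\ref{lem:query}(a) with $\varphi_j=(\nabla_jP)^2$ and $\theta=\tau$. It
has $\Ee|J|\le s\|P\|_2^2/\tau$. Conditioning on $\cH$ gives
\begin{equation}\label{eq:split}
|\Cov(f(P),G)|\le\Ee\bigl|\Ee(G\mid\cH)-\Ee G\bigr|+\Ee\bigl|\Cov(f(P),G\mid\cH)\bigr|.
\end{equation}
Lemma~\ref{lem:query}(b) bounds the first term by the first term of \eqref{eq:step1}. For almost
every transcript, $P_\cH$ satisfies the hypotheses of Proposition~\ref{prop:key}. By
\eqref{eq:holder} and H\"older's inequality, the second term is therefore at most
\[
C_s\{\Ee\,\iota(G_\cH)\}^{3/4}\{\Ee\,\Lambda_{q,\tau}(P_\cH)\}^{1/4}.
\]
Put $\psi_j=\Ee\{|G(X)-G(X^{(j)})|\mid X\}$. For $j\notin J$ we have
$\iota_j(G_\cH)=\Ee(\psi_j\mid\cH)$, so $\Ee\,\iota(G_\cH)\le\iota(G)$. Since
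$\Ee\|P_\cH\|_r^r=\|P\|_r^r$ for $r=6$ and $r=q$, the Cauchy--Schwarz inequality gives
$\Ee\,\Lambda_{q,\tau}(P_\cH)\le\Lambda_{q,\tau}(P)$. This proves \eqref{eq:step1}.

\paragraph{Step 2: removing the moment assumptions.}
Let $T_n$ have order at most $s$, and let $T_n\Rightarrow T$, where $T$ has light tails. Let $G_n$ be
$[0,1]$-valued with $\iota(G_n)\le\kappa$ and $\iota_*(G_n)\to0$. We claim that
$\Cov(f(T_n),G_n)\to0$.

Fix $q\ge6$, $\tau>0$ and an integer $L$. Distribute the inputs among $L$ blocks, always adding the
next input to a block with the least sum of influences $\iota_j(G_n)$. Each block then has influence
sum at most $\kappa/L+\iota_*(G_n)$. Regard each block as a single input. Then $T_n$ still has order
at most $s$. By the triangle inequality, the influence of a block is at most the sum of the
influences of its members.

Let $\bar T_n$ be $T_n$ clipped to $[-b_n,b_n]$, where $b_n\to\infty$ so slowly that
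$\|\bar T_n\|_{2q}$ stays bounded. This is possible because, at each fixed clipping level, the norm
converges to a limit not exceeding $\|T\|_{2q}$. Then $\Pp(\bar T_n\ne T_n)\to0$, and
$\|\bar T_n\|_r\to\|T\|_r$ for $1\le r\le q$.

Let $I$ be a set of more than $s$ blocks. The alternating sum in \eqref{eq:alt} vanishes for
$h=T_n$. For $h=\bar T_n$ it therefore vanishes outside an event of probability at most
$2^L\Pp(\bar T_n\ne T_n)$. It is also bounded in $L^{2q}$, so it tends to $0$ in $L^q$. Hence
$\|(\bar T_n)_I\|_q\to0$. There are at most $2^L$ such sets $I$, so
\[
P_n=\sum_{|I|\le s}(\bar T_n)_I\qquad\text{satisfies}\qquad\|P_n-\bar T_n\|_q\to0.
\]
Apply \eqref{eq:step1} to $P_n$, with the blocks as inputs. Since $P_n-T_n\to0$ in probability,
\[
\limsup_{n\to\infty}|\Cov(f(T_n),G_n)|
\le\frac{s\kappa\|T\|_2^2}{\tau L}+C_s\,\kappa^{3/4}\Lambda_{q,\tau}(T)^{1/4}.
\]

Let $L\to\infty$, then $\tau\to0$, and then $q\to\infty$. The right side tends to $0$ provided that
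$\|T\|_q=o(q/\log q)$. To check this, fix $\delta>0$ and put $x_0=\delta q/\log q$. For large $q$ and
all $x\ge x_0$, \eqref{eq:light} gives
$\Pp(|T|>x)\le\exp(-4\delta^{-1}x\log x)\le\exp(-2qx/x_0)$. Thus
\[
\Ee|T/x_0|^q\le1+\int_1^\infty qt^{q-1}e^{-2qt}\,dt\le2,
\]
as required.

\paragraph{Step 3: from small influences to condition \eqref{eq:query}.}
Let $T_n$ be as in Step~2. Put $G_n=\Pp(A_n\mid X)$, and assume $\iota(G_n)\le\kappa$ and
\eqref{eq:query}. We claim again that $\Cov(f(T_n),G_n)\to0$.

Choose integers $K_n\to\infty$ with $\gamma_{K_n}(A_n)\to0$. Apply Lemma~\ref{lem:query}(a) to the
functions $\psi_j$ associated with $G_n$, with $\theta=K_n^{-1/2}$. The resulting rule satisfies
\[
\iota_*\bigl((G_n)_\cH\bigr)\le K_n^{-1/2},\qquad\Pp(|J|>K_n)\le\kappa K_n^{-1/2}.
\]
Comparison with the same rule stopped after $K_n$ queries gives
\[
\Ee\bigl|\Ee(G_n\mid\cH)-\Ee G_n\bigr|\le\gamma_{K_n}(A_n)+\kappa K_n^{-1/2}\longrightarrow0.
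\]
As in \eqref{eq:split}, it remains to show that $\Cov(f(T_n),G_n\mid\cH)\to0$ in probability.

Suppose not. Then there is $c>0$ such that, along a subsequence, this covariance exceeds $c$ in
absolute value with probability greater than $c$. Define
\[
\Theta_n=\iota\bigl((G_n)_\cH\bigr)+\sum_{i\ge1}2^{-i}\,\frac{\Pp(|T_n|>i\mid\cH)}{\Pp(|T_n|>i)},
\]
with $0/0=0$. Since $\Ee\Theta_n\le\kappa+1$, we can select a transcript, outside any prescribed null
set, for which the covariance exceeds $c$ in absolute value and $\Theta_n\le C:=(\kappa+1)/c$. Let
$\tilde T_n$ and $\tilde G_n$ be the corresponding restrictions. Then $\tilde T_n$ has order at most
$s$, and
\[
\iota(\tilde G_n)\le C,\qquad\iota_*(\tilde G_n)\to0,\qquad
\Pp(|\tilde T_n|>i)\le C2^i\,\Pp(|T_n|>i)\quad(i\ge1).
\]
It follows that $\limsup_n\Pp(|\tilde T_n|>i)\le C2^i\Pp(|T|\ge i)$. By \eqref{eq:light}, the
sequence $\tilde T_n$ is tight and each of its subsequential limits has light tails. Step~2 then
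gives $\Cov(f(\tilde T_n),\tilde G_n)\to0$ along a further subsequence, a contradiction.

\paragraph{Step 4: vectors and distribution functions.}
Let $T_n$ be as in (a). For fixed $t$, the statistic $t^\top T_n$ has order at most $s$ and a limit
with light tails. Step~3 with $f=\cos$ and $f=\sin$ gives
$\Cov(e^{\mathrm it^\top T_n},\one_{A_n})\to0$. Consider any subsequence along which $\Pp(A_n)$
converges, say to $a$. By L\'evy's continuity theorem, the measures $\Pp(T_n\in\cdot\,,A_n)$ converge
weakly to $a\Pp(T\in\cdot)$. This proves the assertion for bounded continuous $f$. If the coordinates
of $T$ have no atoms, the distribution functions converge uniformly by P\'olya's theorem. This
proves (a).

\paragraph{Necessity.}
Suppose that $\gamma_K(A_n)\not\to0$ for some $K$. Choose a rule with at most $K$ queries that
attains at least $\gamma_K(A_n)/2$. Put $B_n=\{\Pp(A_n\mid\cH)>\Pp(A_n)\}$ and $a_n=\Pp(B_n)$. With
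$U$ an independent uniform variable on $(0,1)$, set
\[
T_n=\Phi^{-1}(a_nU)\ \text{ on }B_n,\qquad
T_n=\Phi^{-1}\bigl(a_n+(1-a_n)U\bigr)\ \text{ on }B_n^c,
\]
and take $T_n=\Phi^{-1}(U)$ if $a_n\in\{0,1\}$. Then $T_n\sim N(0,1)$. Splitting according to the
sequence of queried indices shows that $T_n$ has order at most $K+1$. Since
$B_n=\{T_n\le\Phi^{-1}(a_n)\}$ almost surely,
\[
\Delta(T_n,A_n)\ge\Cov(\one_{B_n},\one_{A_n})
=\tfrac12\Ee\bigl|\Pp(A_n\mid\cH)-\Pp(A_n)\bigr|\ge\tfrac14\gamma_K(A_n).
\]
This proves (b). \qed

\section{Examples and applications}\label{sec:examples}

\subsection{Sharpness of the hypotheses}

The first three examples have $n$ i.i.d.\ inputs and a symmetric maximum, as in \eqref{eq:intro}.

\paragraph{The limit law.}
Let $\mu$ be infinitely divisible with nonzero L\'evy measure. Write the corresponding L\'evy process
as the sum of a nontrivial compound Poisson process and an independent L\'evy process, whose law at
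time $1$ is some $\mu_0\ne\mu$. Let $X_j$ record the total increment on $((j-1)/n,j/n]$ and the
number $V_j$ of compound Poisson jumps there. The sum $T_n$ of the increments has order $1$ and law
$\mu$. The event $\{M_n=0\}$ has a fixed positive probability, and given this event $T_n$ has law
$\mu_0$.

So among nondegenerate infinitely divisible limits, only the normal ones force independence. Now take
$\mu$ to be the law of $Z+aN$, with $a>0$, $Z\sim N(0,1)$ and an independent
$N\sim\mathrm{Poisson}(1)$. The ratio in \eqref{eq:light} then has upper limit at most $-1/a$. Thus
$-\infty$ in \eqref{eq:light} cannot be replaced by any finite bound.

\paragraph{The order of the sum.}
Let $s_n\to\infty$. Take $X_j=(Z_j,V_j)$ with independent $Z_j\sim N(0,1)$ and
$V_j\sim\mathrm{Bernoulli}(n^{-1}\log2)$. Put $\bar Z=n^{-1/2}\sum_jZ_j$, $N=\sum_jV_j$ and
$h(z,t)=|z|\{1-2\min(|t|,1)\}$. Then $h(\bar Z,N)\Rightarrow N(0,1)$, and its sign determines $M_n$.
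Let $h_k$ be a polynomial within $1/k$ of $h$ on $[-k,k]^2$. If $k_n\to\infty$ slowly enough, then
$T_n=h_{k_n}(\bar Z,N)$ has order at most $s_n$ for large $n$. It is asymptotically normal and is not
asymptotically independent of $M_n$.

\paragraph{The order of the maximum.}
Let $m_n\to\infty$ with $m_n\le\sqrt n$, and let $X_j\sim\mathrm{Bernoulli}(m_n/n)$. Let $M_n$ be the
largest product of $m_n$ distinct inputs. Then $T_n=m_n^{-1/2}(\sum_jX_j-m_n)\Rightarrow N(0,1)$,
while $\{M_n=1\}=\{T_n\ge0\}$.

\paragraph{Adaptivity in \eqref{eq:query}.}
Let $X_0$ be uniform on $\{1,\dots,n\}$ and $X_1,\dots,X_n$ standard normal, all independent. Then
$T_n=\sum_jX_j\one\{X_0=j\}$ is standard normal and has order $2$. With
$V_j=e^{X_j}\one\{X_0=j\}$, we have $\{M_n>1\}=\{T_n>0\}$. Yet this event is asymptotically
independent of any bounded number of inputs chosen in advance.

\subsection{$U$-statistics and $U$-max statistics}

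Corollary~\ref{cor:main}(ii) shows that an asymptotically normal $U$-statistic of an i.i.d.\ sample
is asymptotically independent of every $U$-max statistic of that sample, in the sense of
\citet*{LaoMayer2008}. Examples are the diameter of the sample, the smallest interpoint distance and
the largest area of a triangle.

The pair events need not satisfy \eqref{eq:shi} even in very simple cases. For $n$ standard normal
observations, take the terms $|X_j-X_h|$ and the natural threshold $2b_n$, where $1-\Phi(b_n)=1/n$.
Then $H_{n,1}=n(n-1)\{1-\Phi(\sqrt2\,b_n)\}\sim\sqrt\pi\,b_n\to\infty$, and so every $H_{n,k}$ with
$k\ge1$ diverges.

\subsection{High-dimensional sample covariances}

Let $X_{ij}$, $i\le n$, $j\le p$, be i.i.d.\ with a fixed law of mean $0$ and variance $1$, and let
$p=p_n\to\infty$. The inputs are the $p$ columns. Let $\mathbf S$ have entries
$n^{-1}\sum_iX_{ij}X_{ih}$, and take the terms $V_{jh}=n^{-1/2}\sum_iX_{ij}X_{ih}$ for $j<h$.

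\paragraph{Finite fourth moment.}
\citet*[Theorem~2.2]{HeinyKleemann2023} show that $\tr\mathbf S^2$, after deterministic centering and
scaling, converges to $N(0,1)$ whenever $\Ee X_{11}^4<\infty$. This statistic $T_n$ has order $2$.
Corollary~\ref{cor:main}(ii) therefore gives $\Delta(T_n,\Xi_{n,\ell})\to0$ under a fourth moment
alone, for every sequence $p_n\to\infty$. The same holds with the terms $|V_{jh}|$.

Their Theorem~2.7 obtains asymptotic independence when $\Ee|X_{11}|^{b+\delta}<\infty$ and
$p=O(n^{(b-2)/4})$ for some $b\ge4$ and $\delta>0$. These additional conditions serve only to
identify the limit of the extremes.

\paragraph{Infinite fourth moment.}
Suppose now that $\Pp(|X_{11}|>x)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$, and
that $p=O(n^{(b-2)/4})$ for some $b\in(2,\alpha)$. Let $a$ be the $(1-1/(np))$-quantile of
$|X_{11}|$, and put
\[
T_n=a^{-4}\bigl\{n^2\tr\mathbf S^2-2n(n+p-2)\tr\mathbf S+np(n+p-2)\bigr\},\qquad
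\xi_j=a^{-4}\sum_iX_{ij}^4 .
\]
We use two facts from \citet*{HeinyKleemann2023}. By their Theorem~2.4 and the display following it,
$T_n=\sum_j\xi_j+o_{\Pp}(1)$, and $T_n$ converges to a nondegenerate $\alpha/4$-stable law. By their
Theorem~2.1, the points $\beta_p(V_{jh}-\beta_p)$, for a sequence $\beta_p\sim2\sqrt{\log p}$,
converge to a Poisson process with intensity $e^{-x}dx$. They leave the joint limit open and
conjecture that independence fails. In this regime it persists.

\begin{proposition}[Heavy-tailed entries]
Under the preceding assumptions, $\Delta(T_n,\Xi_{n,\ell})\to0$ for every $\ell$.
\end{proposition}

\begin{proof}
Let $F=f(\sum_j\xi_j)$, where $f$ is $1$-Lipschitz and $|f|\le1$. Comparison with
$f(\sum_{h\ne j}\xi_h)$ gives $|\partial_jF|\le\min(\xi_j,2)+\Ee\min(\xi_1,2)$. The $\xi_j$ are
i.i.d.\ and nonnegative, and their sum is tight. Hence $\Pp(\xi_1>\eps)=O(1/p)$ for each $\eps>0$,
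and $\Ee\min(\xi_1,2)\to0$. By the first inequality in \eqref{eq:loo} and the continuity of the
stable law, it suffices to prove that, for each $\eps>0$,
\begin{equation}\label{eq:big}
\Pp(\xi_j>\eps\text{ for some }j\in W_{n,\ell})\longrightarrow0.
\end{equation}

Choose $c\in(b,\alpha)$ and $\delta>0$ with $c(1/2-\delta)>b/2$, and put $\theta=n^{1/2-\delta}$.
Then $np^2\theta^{-c}\to0$. Call column $j$ \emph{regular} if $\sum_iX_{ij}^2\le1.1\,n$ and
$\sum_i|X_{ij}|^c\le np^2$. The following hold with probability tending to one.
\begin{itemize}[itemsep=-.1em,topsep=.4em]
\item All columns are regular. By the von Bahr--Esseen inequality with exponent $c/2$ and Markov's
inequality, this fails with probability $O(pn^{1-c/2}+p^{-1})$.
\item All products satisfy $|X_{ij}X_{ih}|\le\theta$ for $j\ne h$. This fails with probability
$O(np^2\theta^{-c})$.
\item The $\ell$ largest terms exceed $1.9\sqrt{\log p}$, by the Poisson limit.
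\end{itemize}
Condition on a regular first column. The variables $X_{i1}X_{i2}\one\{|X_{i1}X_{i2}|\le\theta\}$ are
then independent. Their sum has variance at most $1.1\,n$ and mean $O(np^2\theta^{1-c})=o(\sqrt n)$.
Since $\theta\sqrt{\log p}=o(\sqrt n)$ and $1.9^2/2.2>3/2$, Bernstein's exponential inequality shows
that the sum exceeds $1.9\sqrt{n\log p}$ with conditional probability at most $p^{-3/2}$ for large
$n$. A union bound over ordered pairs now bounds the probability in \eqref{eq:big} by
$o(1)+p^2\,\Pp(\xi_1>\eps)\,p^{-3/2}=o(1)$.
\end{proof}

\subsection{High-dimensional rank correlations}

Consider $n$ observations of $p$ mutually independent continuous variables. The $p$ rank vectors are
i.i.d., and we take them as inputs. Let $U_{jh}$ be Kendall's $\tau$, Spearman's $\rho$, Hoeffding's
$D$ or the Bergsma--Dassios statistic for columns $j$ and $h$. By
\citet*[Theorem~4.1 and Corollary~4.2]{LeungDrton2018}, the sum $\sum_{j<h}U_{jh}^2$, after
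deterministic centering and scaling, converges to $N(0,1)$ whenever $n,p\to\infty$.

Corollary~\ref{cor:main}(ii) shows that this sum is asymptotically independent of the maximum over
pairs of \emph{any} rank statistic, with no relation between $n$ and $p$. The derivation in
\citet[Section~5.4]{Shi2026}, based on \citet*{ZhaoWangFeng2026}, assumes $p\ge n$ and
$\log p=o(n^\theta)$ for a small exponent $\theta$. Their vectors of $L_q$ sums are also covered
whenever each coordinate is asymptotically normal. Indeed, every subsequential joint limit then has
light tails and coordinates without atoms.

The null law of the maximum is distribution-free, so it can be used directly when the Gumbel
approximation is unavailable. Run the sum test with its normal critical value and the max test with
its exact critical value, both at level $1-\sqrt{1-\alpha}$. Rejecting when either test rejects gives
asymptotic size at most $\alpha$ in every regime $n,p\to\infty$.

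\section{Discussion and extensions}

For statistics of bounded order in independent inputs, Theorem~\ref{thm:main} reduces sum--maximum
independence to two marginal questions. One is the central limit theorem for the sum. The other is
whether a few inputs predict the extreme event, which in symmetric models they never do.

Two limitations remain. First, Sections~\ref{sec:proxy} and~\ref{sec:main} require independent
inputs. They do not contain the theorem of \citet*{Hsing1995} on strongly mixing sequences, or the
correlated Gaussian example of \citet[Section~5.2]{Shi2026}. Theorem~\ref{thm:finite} does apply to
the latter and strengthens its conclusion. Second, Theorem~\ref{thm:main} gives no rate. Rates follow
from Theorem~\ref{thm:proxy} when leave-one-out estimates are available. We do not know the optimal
bound in terms of the distance from $T_n$ to the normal law and the influences of the event alone.

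\end{document}
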